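\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\vol}{vol}
\renewcommand{\qedsymbol}{\emph{Q.E.D.}}

\newtheorem{theorem}{Theorem}
\newtheorem{assertion}[theorem]{Assertion}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\newtheorem{program}{Program}
\newtheorem{definition}{Definition}

\begin{document}

\begin{center}
\textbf{GSA -- exact algorithm computing LTS estimate with intercept in time $n^{p+o(1)}$}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{center}
\textbf{Abstract}
\end{center}
We give a deterministic algorithm which computes the exact Least Trimmed Squares (LTS) estimate for $n$ observations and a fixed number $p$ of coefficients, one of them an intercept, in time $n^p2^{O(\sqrt{\log n})}$. The data may be arbitrarily degenerate. For $p\geq3$ the previous bound was $O(n^{p+1})$. For integer data with $O(\log n)$ bits, a randomized version needs only time $n^p\log^{O(1)}n$. Unless the optimal value is zero, the algorithm lists all LTS estimates, and for this task the exponent $p$ is optimal.

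\section{Introduction}

In linear regression we observe responses $y_i\in\R$ and explanatory vectors $x_i\in\R^p$ for $i\in\hat n=\{1,\ldots,n\}$. They form a vector $Y$ and a design matrix $X$ with rows $x_i^T$. We look for coefficients $\beta$ which make the residuals $r_i(\beta)=y_i-x_i^T\beta$ small.

The ordinary least squares (OLS) estimate can be spoiled by one bad observation. Rousseeuw~\cite{Rou} therefore proposed to minimize
\[
OF^{(LTS,n,h)}(\beta)=\sum_{i=1}^h r_{(i)}^2(\beta),
\]
the sum of the $h$ smallest squared residuals. Each global minimizer of this function is called an \emph{LTS estimate}. The function is not convex, and minimizing it exactly is expensive.

\subsection{Algorithms}

The methods used in practice~\cite{Haw,HO,RV} improve random initial fits until a necessary condition of optimality holds, so they can miss the optimum. Branch and bound~\cite{Agu} is exact, but comes with no polynomial bound.

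Klouda's Borders Scanning Algorithm (BSA)~\cite{Klo} is exact and polynomial for fixed $p$. It solves $2^p\binom{n}{p+1}$ linear systems and orders the residuals for each of them, which takes about $n^{p+2}\log n$ operations. Its correctness is proved under three assumptions: the vectors $x_i$ are nonzero and distinct up to sign, no $h$ observations can be fitted exactly, and certain $2^{n-1}$ matrices have full rank. A variant of the last assumption covers models with an intercept.

For models with an intercept, H\"ossjer~\cite{Hos} treated $p=2$. The best bounds we know of are due to Mount, Netanyahu, Piatko, Silverman and Wu~\cite{MNPSW}: time $O(n^2)$ for $p=2$ and $O(n^{p+1})$ for $p\geq3$.

The exponent $p$ has been reached for two related problems. One is the least median of squares~\cite{EHM}. The other is trimming at a threshold given in advance, where $O(n^p)$ subsets suffice~\cite{Lau,MGM}. In the LTS the threshold is one more unknown, and the candidate subsets correspond to a level in an arrangement of hyperplanes in $\R^{p+1}$. The published bounds on the size of levels lower the exponent $p+1$ only by $1/18$ for $p=3$~\cite{Sha} and by about $p^{-5}$ in general~\cite{Rub}. We shall not use any bound on levels.

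The problem we solve is the following.

\begin{problem}\label{prob}
Let $2\leq p\leq h\leq n$ and $q=p-1$. Given $y_i\in\R$ and $x_i=(1,\xi_i^T)^T$ with $\xi_i\in\R^q$, $i\in\hat n$, such that $X$ has rank $p$, find an LTS estimate.
\end{problem}

The rank condition is no restriction. Redundant columns other than the first can be deleted, and a model with the intercept alone is solved by sorting. Time means the number of arithmetic operations and comparisons of real numbers. The constants denoted by $C$, and those hidden in $O(\cdot)$ and $\Omega(\cdot)$, depend only on $p$. Logarithms are binary.

Our Gap Scanning Algorithm (GSA) solves Problem~\ref{prob} in time $n^p2^{O(\sqrt{\log n})}$, without any of the assumptions of BSA (Theorem~\ref{thm:det}). For $B$-bit integer data, a randomized version runs in time $O(n^p(B+\log n)^{p-1}\log^5n)$ (Theorem~\ref{thm:rand}). For every $p\geq3$ the first bound saves almost a factor $n$ over~\cite{MNPSW}.

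We first show that an optimal strip of observations has an empty gap along one of its two borders. We then explain in one dimension how the gap is used, prepare the tools for higher dimensions, and finally state the algorithms.

\section{Objective function}

\subsection{Optimal subsets}

We write $\beta=(\alpha,\gamma^T)^T$ with an intercept $\alpha$ and a slope $\gamma\in\R^q$. We put $z_i(\gamma)=y_i-\xi_i^T\gamma$, so that $r_i(\beta)=z_i(\gamma)-\alpha$. For $S\subset\hat n$ let
\[
J(S)=\min_\beta\sum_{i\in S}r_i^2(\beta),\qquad
M(S)=\sum_{i\in S}(x_i^T,y_i)^T(x_i^T,y_i).
\]
From the matrix $M(S)$ we obtain in constant time $|S|$, $J(S)$, the sum $\sum_{i\in S}z_i(\gamma)$ for any $\gamma$, and the OLS estimate for $S$ if it is unique.

The minimum of the objective function is $J^*=\min_{|S|=h}J(S)$. We call $(S,\beta^*)$ an \emph{optimal pair} if $|S|=h$ and $\sum_{i\in S}r_i^2(\beta^*)=J^*$. The LTS estimates are exactly the vectors occurring in optimal pairs. There can be many of them.

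\begin{example}\label{ex}
Let $k\geq2$, $n=2pk$ and $h=pk$. At each of $p$ affinely independent points $\xi\in\R^q$ take the responses $1,2,\ldots,2k$. Then $J^*>0$ and there are $(k+1)^p=\Omega(n^p)$ LTS estimates.
\end{example}

Indeed, the fitted values at the $p$ points can be chosen independently, and they determine $\beta$. Keeping $k_j$ responses at the $j$-th point costs at least $(k_j^3-k_j)/12$, with equality exactly for consecutive responses. By strict convexity, the optimal subsets are those with $k$ consecutive responses at every point.

The next lemma comes from exchanging one kept observation for one trimmed observation. This is the strong necessary condition of Hawkins~\cite{Haw,HO}. Its key inequality needs only a change of the intercept.

\begin{lemma}\label{lem:gap}
Let $J^*>0$, let $(S,\beta^*)$ be an optimal pair, and write $r_i=r_i(\beta^*)$. Let $a\in S$ satisfy $|r_a|=\max_{i\in S}|r_i|$. Then the vectors $x_i$, $i\in S$, span $\R^p$, and every $j\notin S$ satisfies
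\[
(x_j,y_j)=(x_a,y_a)\quad\text{or}\quad \frac{r_j}{r_a}>1
\quad\text{or}\quad \frac{r_j}{r_a}\leq-\frac{h+1}{h-1}.
\]
\end{lemma}

\begin{proof}
Note that $r_a\neq0$. If some $x_j$ lay outside the span, we could make the $j$-th residual zero without changing the residuals in $S$. Replacing $a$ by $j$ would then give the value $J^*-r_a^2$, which is impossible. As $X$ has rank $p$, the first claim follows.

Let $j\notin S$ and $S'=(S\setminus\{a\})\cup\{j\}$. The normal equations $\sum_{i\in S}r_ix_i=0$ include $\sum_{i\in S}r_i=0$. So the mean residual in $S'$ is $(r_j-r_a)/h$. Adding it to the intercept we get
\[
J^*\leq J(S')\leq J^*+r_j^2-r_a^2-\frac{(r_j-r_a)^2}{h}.
\]
For $u=r_j/r_a$ this says that $(u-1)\bigl((h-1)u+h+1\bigr)\geq0$. Hence $u\geq1$ or $u\leq-(h+1)/(h-1)$. If $u=1$, then $(S',\beta^*)$ is also optimal. Subtracting the normal equations of $S$ from those of $S'$ gives $r_a(x_j-x_a)=0$. Thus $x_j=x_a$, and then $y_j=y_a$.
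\end{proof}

\subsection{Anchor and predicted border}

The kept observations lie in a strip, one border of which passes through the observation $a$. Their residuals sum to zero, so the other border can be computed from the slope.

\begin{definition}\label{def}
For $a\in\hat n$ let $N_a=\hat n\setminus\{j>a\mid(x_j,y_j)=(x_a,y_a)\}$. An \emph{anchor} is a pair $(a,s)$ with $|N_a|\geq h$ and $s\in\R\setminus\{0\}$. For a given anchor we put $\mu=1/(8h)$ and
\begin{gather*}
d_i(\gamma)=\frac{z_a(\gamma)-z_i(\gamma)}{s},\qquad
e_i(\gamma)=\begin{cases}d_i(\gamma)&\text{if }0\leq d_i(\gamma)\leq1,\\1&\text{otherwise,}\end{cases}\\
c(\gamma)=\mu+\frac2h\min_{R\subset N_a,\,|R|=h}\ \sum_{i\in R}e_i(\gamma),\\
S(\gamma)=\{i\in N_a\mid0\leq d_i(\gamma)\leq c(\gamma)\}.
\end{gather*}
We call $d_i$ the \emph{depth} of the $i$-th observation and $c$ the \emph{predicted border}.

Let $J^*>0$. The anchor \emph{fits} an optimal pair $(S,\beta^*)$ if
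\begin{enumerate}
\item $a\in S$ and $|r_a(\beta^*)|=\max_{i\in S}|r_i(\beta^*)|$,
\item the copies of $(x_a,y_a)$ in $S$ are exactly those with index at most $a$,
\item $4\leq s/r_a(\beta^*)\leq8$.
\end{enumerate}
\end{definition}

The depths are affine functions of $\gamma$. The definition of $c$ gives
\begin{equation}\label{eq:lip}
|c(\gamma)-c(\gamma')|\leq\frac2h\sum_{i\in N_a}|e_i(\gamma)-e_i(\gamma')|.
\end{equation}
For an optimal pair we denote the slope of $\beta^*$ by $\gamma^*$ and put $c^*=c(\gamma^*)$.

\begin{assertion}\label{as:margin}
If the anchor fits $(S,\beta^*)$, then $S(\gamma^*)=S$, $0<c^*\leq1$, and
\[
|d_i(\gamma^*)-c^*|\geq\mu\qquad\text{for all }i\in N_a.
\]
\end{assertion}

\begin{proof}
Put $W=2r_a/s\in[\frac14,\frac12]$. Then $d_i(\gamma^*)=\frac W2(1-r_i/r_a)$. We have $S\subset N_a$, and the depths of the members of $S$ lie in $[0,W]$ and sum to $hW/2$. An index $j\in N_a\setminus S$ is not a copy of $a$. By Lemma~\ref{lem:gap}, its depth is negative or at least $Wh/(h-1)\geq W+2\mu$. In both cases $e_j(\gamma^*)>W$. Hence the minimum in the definition of $c^*$ is attained at $R=S$, and $c^*=W+\mu$. All the claims follow.
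\end{proof}

To \emph{test} a slope $\gamma$ will mean the following. If $|S(\gamma)|=h$ and the OLS estimate for $S(\gamma)$ is unique, we record this estimate with the value $J(S(\gamma))$. No recorded value is below $J^*$, and a record with value $J^*$ is an LTS estimate. If the anchor fits $(S,\beta^*)$ and $S(\gamma)=S$, then by Lemma~\ref{lem:gap} the test records $\beta^*$. Our task is to find such a slope among about $n^q$ candidates for each anchor.

\section{Gap Scanning Algorithm -- GSA}

\subsection{One-dimensional case}

We begin with an informal description for $q=1$. The graphs of the depths are lines, and $S(\gamma)$ changes where they meet the horizontal axis or the graph of $c$. The graph of $c$ is not a line, and one line may meet it many times. So we avoid visiting all these points.

On an interval of slopes, inequality~\eqref{eq:lip} confines $c$ to a horizontal zone. We cut the interval into $O(b)$ pieces. Each piece is at least $b$ times shorter, and over each piece at most a fraction $1/b$ of the lines we are following cross an edge of the zone or the heights $0$ and $1$. In each piece we repeat the step with these lines only, and with a zone $b$ times narrower.

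A line which is no longer followed lies outside the zone or inside it over the whole piece. In the first case its position with respect to $c$ is settled. In the second case it is not, but the line is almost horizontal, and its variation drops by a factor $b$ in every later step. In the end the variation is smaller than the margin $\mu$ of Assertion~\ref{as:margin}, and the line cannot be misclassified.

\subsection{Multidimensional case}

In higher dimensions the intervals are replaced by cells. A \emph{cell} is a relatively open simplex of any dimension, possibly unbounded. An affine function \emph{crosses} a cell if its sign ($-$, $0$ or $+$) is not constant there. We write $\osc_\Delta f=\sup_\Delta f-\inf_\Delta f$.

We use Chazelle's theorem on cuttings~\cite{Cha}. It is stated here in the usual form for degenerate input; see also~\cite[Lemmas 2.1 and 2.2]{CZ}.

\begin{lemma}[Chazelle]\label{lem:cut}
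Let $m$ be fixed and consider a list of $\nu$ nonconstant affine functions on $\R^m$, with repetitions allowed.
\begin{enumerate}
\item For $1\leq\rho\leq\nu$, we can split $\R^m$ in time $O(\nu\rho^{m-1})$ into $O(\rho^m)$ cells, each crossed by at most $\nu/\rho$ members of the list.
\item For $m\geq2$, we can build in time $O(\nu^m)$ a tree of cells of bounded degree and depth $O(\log\nu)$, together with the list of functions crossing each cell. The root is $\R^m$, the children of a cell partition it, and each leaf is crossed by $O(1)$ functions.
\end{enumerate}
\end{lemma}

We need the cells to be small as well.

\begin{lemma}\label{lem:split}
Let $\Delta\subset\R^q$ be a bounded cell, $H$ a list of affine functions and $b\geq2$ an integer. In time $O((|H|+1)b^q)$ we can split $\Delta$ into at most $Cb^q$ cells $\Delta'$ such that
\begin{enumerate}
\item at most $|H|/(4b)$ members of $H$ cross $\Delta'$,
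\item $\osc_{\Delta'}f\leq b^{-1}\osc_\Delta f$ for every affine function $f$.
\end{enumerate}
\end{lemma}

\begin{proof}
We work in the affine hull of $\Delta$, of dimension $m\leq q$. The case $m=0$ is trivial. We may suppose that $H$ is nonempty and has no constant member, since we can add or substitute arbitrary functions.

Let $\lambda_0,\ldots,\lambda_m$ be the barycentric coordinates of $\Delta$. Let $G$ consist of the functions $\lambda_j-k/(pb)$ with $0\leq j\leq m$ and $0\leq k\leq pb$. Then $4b\leq|G|=O(b)$. Take $2|G|$ copies of each member of $H$ and $2|H|$ copies of each member of $G$, and apply Lemma~\ref{lem:cut} with $\rho=4|G|$. Each cell is crossed by at most $|H|$ members of this list. So it is crossed by no member of $G$ and by at most $|H|/(2|G|)$ members of $H$.

Since $G$ contains every $\lambda_j$, each cell lies inside or outside $\Delta$. We keep those inside. On each of them $\osc\lambda_j\leq1/(pb)$. Any affine $f$ satisfies $f-\inf_\Delta f=\sum_jf_j\lambda_j$ with constants $0\leq f_j\leq\osc_\Delta f$. The sum has at most $p$ terms, which gives the second property.
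\end{proof}

\subsection{Evaluation of the border and choice of anchors}

We cannot afford to compute all $n$ residuals for each slope. The following standard range searching structure avoids this.

\begin{lemma}\label{lem:query}
After preprocessing in time $O(n^p)$, we can compute for any slope $\gamma$
\begin{enumerate}
\item the matrix $M(\{i\mid z_i(\gamma)\in I\})$ for any interval $I$, in time $O(\log n)$,
\item the $k$-th smallest value $z_{(k)}(\gamma)$ for any $k$, in time $O(\log^2n)$,
\item $c(\gamma)$ and $M(S(\gamma))$ for any anchor, in time $O(\log^2n)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Build the tree of Lemma~\ref{lem:cut} for the functions $r_i$ on $\R^p$. At each node consider the functions which cross the parent but not the node. Group them by their sign on the node and store the three matrices $M$. Given $t$, descend to the leaf containing $(t,\gamma)$, add the stored matrices, and examine the functions crossing the leaf. This gives $M$ for the sets $\{z_i<t\}$, $\{z_i=t\}$ and $\{z_i>t\}$, and part~1 follows.

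Part~2 is Megiddo's parametric search~\cite{Meg}. Perform the descent for the unknown value $t=z_{(k)}(\gamma)$. Every decision which depends on $t$ compares it with a known number, and this comparison is settled by counting with part~1. One of the comparisons ends in equality and reveals $t$. Otherwise the descent would give the same answer for all nearby values, whereas the set $\{z_i=t\}$ is nonempty at $t$ and empty nearby.

For part~3 we precompute all the numbers $|N_a|$ in time $O(n^2)$. The indices outside $N_a$ are copies of $a$, so their contribution to any answer can be subtracted. Count the indices $i\in N_a$ with $0\leq d_i(\gamma)\leq1$. If there are at most $h$ of them, the minimum defining $c(\gamma)$ is the sum of their depths, completed by ones to $h$ terms. Otherwise find the $h$-th smallest of these depths, $d$, by part~2. The minimum is then the sum of the depths in $[0,d)$, completed by copies of $d$. Finally, part~1 gives $M(S(\gamma))$.
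\end{proof}

It remains to find a short list of anchors. We use exact fits to $p$ observations and the familiar choice of a basis with the largest determinant.

\begin{assertion}\label{as:scale}
In time $O(n^p\log^3n)$ we can decide whether $J^*=0$ and, if so, find an LTS estimate. If $J^*>0$, we obtain in the same time a set $\mathcal A$ of $O(n\log n)$ anchors and a bounded cell $\Delta_0\subset\R^q$ with the following property. Every LTS estimate has its slope in $\Delta_0$ and occurs in an optimal pair fitted by some anchor from $\mathcal A$.
\end{assertion}

\begin{proof}
For every $p$-element set $P$ with a regular submatrix $X_P$, compute $\beta_P=X_P^{-1}Y_P$ and the $h$-th smallest absolute residual $\tau_P$ at $\beta_P$. If $\beta_P$ has intercept $\alpha$ and slope $\gamma$, then
\[
\tau_P=\min_{1\leq k\leq n-h+1}\max\{\alpha-z_{(k)}(\gamma),\ z_{(k+h-1)}(\gamma)-\alpha\}.
\]
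The first term is nonincreasing in $k$ and the second is nondecreasing. So binary search finds $\tau_P$ in time $O(\log^3n)$. Let $\tau=\min_P\tau_P$.

If $\tau_P=0$, then $J^*=0$ and $\beta_P$ is an LTS estimate. Conversely, suppose that $h$ observations can be fitted exactly. Extend a maximal independent set of their rows to a set $P$ of $p$ independent rows of $X$. Then $\beta_P$ fits all $h$ observations and $\tau_P=0$.

Now let $\tau>0$. Take an optimal pair $(S,\beta^*)$ and put $T=\max_{i\in S}|r_i(\beta^*)|$. Then $T^2\leq J^*\leq h\tau^2$. Choose a $p$-element set $P\subset S$ maximizing $|\det X_P|$, which is positive by Lemma~\ref{lem:gap}. By Cramer's rule, each $x_i$ with $i\in S$ equals $\sum_{l\in P}\lambda_lx_l$ with $|\lambda_l|\leq1$. Then
\[
r_i(\beta_P)=r_i(\beta^*)-\sum_{l\in P}\lambda_lr_l(\beta^*),
\]
and so $\tau\leq(p+1)T$. Altogether, $\tau/(p+1)\leq T\leq h\tau$.

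Let $\mathcal A$ consist of all anchors $(a,\pm2^k\tau)$ with an integer $k$ such that $1/(p+1)\leq2^k\leq8h$. To find one which fits, take an observation in $S$ with absolute residual $T$. Replace its copies in $S$ by the same number of copies with the smallest indices, and let $a$ be the last of them. The pair stays optimal, and one of the numbers $\pm2^k\tau$ lies between $4r_a(\beta^*)$ and $8r_a(\beta^*)$.

Finally, $\|X_P(\beta^*-\beta_P)\|_\infty\leq T$ gives $\|\beta^*\|_\infty\leq\|\beta_P\|_\infty+h\tau\|X_P^{-1}\|_\infty$. The maximum of this bound over all $P$ gives a cube containing all optimal slopes. Let $\Delta_0$ be a bounded open simplex containing the cube.
\end{proof}

\section{GSA -- new exact algorithm}

\subsection{Description of algorithm}

Put $b=2^{\lceil\sqrt{\log n}\,\rceil}$. Let $L$ be the least positive integer with $b^{L-2}\geq80(L+1)n$, and let
\[
\delta_l=\frac{2(L+1)n\,b^{1-l}}{h},\qquad l=0,\ldots,L.
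\]
The choice of $L$ ensures that
\begin{equation}\label{eq:final}
(4b+1)\delta_L<5b\,\delta_L\leq\mu.
\end{equation}

\begin{program}\label{prog:det}
GSA.
\begin{enumerate}
\item Perform the computations of Lemma~\ref{lem:query} and Assertion~\ref{as:scale}. If $J^*=0$, return the estimate found.
\item For every anchor $(a,s)\in\mathcal A$ call $\mathrm{Scan}(\Delta_0,N_a,0)$.
\item Return the recorded estimates with the smallest value.
\end{enumerate}
The procedure $\mathrm{Scan}(\Delta,A,l)$ works as follows.
\begin{enumerate}
\item[(a)] Let $\gamma$ be the barycentre of $\Delta$. If $l=L$, test $\gamma$ and end this call.
\item[(b)] Compute the number $\bar c=c(\gamma)$. Split $\Delta$ by Lemma~\ref{lem:split}, where $H$ consists of the four functions
\[
d_i,\qquad d_i-1,\qquad d_i-\bar c+2\delta_l,\qquad d_i-\bar c-2\delta_l
\]
for each $i\in A$.
\item[(c)] For every resulting cell $\Delta'$, let $A'$ be the set of those $i\in A$ for which at least one of the four functions crosses $\Delta'$. Call $\mathrm{Scan}(\Delta',A',l+1)$.
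\end{enumerate}
\end{program}

\begin{theorem}\label{thm:det}
For any data of Problem~\ref{prob}, GSA returns an LTS estimate in time $n^p2^{O(\sqrt{\log n})}$. If $J^*>0$, it returns all LTS estimates.
\end{theorem}

\begin{proof}
By Assertion~\ref{as:scale} we may suppose that $J^*>0$. Fix an optimal pair $(S,\beta^*)$ and an anchor from $\mathcal A$ which fits it. There is a chain of calls $\mathrm{Scan}(\Delta_l,A_l,l)$ with
\[
\Delta_0\supset\Delta_1\supset\cdots\supset\Delta_L\ni\gamma^*.
\]
Let $\gamma_l$ be the barycentre of $\Delta_l$ and $c_l=c(\gamma_l)$. For correctness it suffices to show that $S(\gamma_L)=S$.

Lemma~\ref{lem:split} gives $|A_l|\leq nb^{-l}$, so $A_L=\emptyset$. Thus for each $i\in N_a$ there is one $k<L$ with $i\in A_k\setminus A_{k+1}$. We say that $i$ \emph{leaves at level} $k$.

\emph{The border is predicted well.} We claim that
\begin{equation}\label{eq:pred}
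|c_l-c^*|\leq\delta_l\qquad(l=0,\ldots,L).
\end{equation}
Let $i$ leave at a level $k<l$. Neither $d_i$ nor $d_i-1$ crosses $\Delta_{k+1}$. So $e_i$ is affine on this cell, with values in $[0,1]$, and Lemma~\ref{lem:split} gives $\osc_{\Delta_l}e_i\leq b^{k+1-l}$. At most $nb^{-k}$ indices leave at level $k$. For $i\in A_l$ we use $\osc_{\Delta_l}e_i\leq1$. Hence
\[
\sum_{i\in N_a}\osc_{\Delta_l}e_i\leq\sum_{k<l}nb^{-k}b^{k+1-l}+nb^{-l}\leq(L+1)nb^{1-l},
\]
and \eqref{eq:pred} follows from \eqref{eq:lip}.

\emph{Every observation is classified correctly.} Let $i$ leave at level $k$. Both $\gamma^*$ and $\gamma_L$ lie in $\Delta_{k+1}$, so $d_i$ has the same sign at these two points. We show that the same holds for $d_i-c$.

By \eqref{eq:pred} and $\delta_L\leq\delta_k$, the zone $Z=[c_k-2\delta_k,c_k+2\delta_k]$ contains both $c^*$ and $c_L$. The last two functions in step~(b) do not cross $\Delta_{k+1}$. So on this cell $d_i$ is everywhere below $Z$, everywhere above $Z$, or everywhere in $Z$. In the first two cases we are done. In the third case $\osc_{\Delta_{k+1}}d_i\leq4\delta_k$, and therefore
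\[
|d_i(\gamma_L)-d_i(\gamma^*)|\leq4\delta_kb^{k+1-L}=4b\,\delta_L.
\]
By \eqref{eq:pred} and \eqref{eq:final}, the values of $d_i-c$ at $\gamma_L$ and $\gamma^*$ differ by less than $\mu$. By Assertion~\ref{as:margin} they have the same sign. Thus $S(\gamma_L)=S(\gamma^*)=S$.

\emph{Running time.} We have $L=O(\sqrt{\log n})$, and the minimality of $L$ gives $b^L<80Lnb^3$. For one anchor there are at most $(Cb^q)^l$ calls at level $l$, where we take $C\geq1$. Each costs $O((1+nb^{-l})b^q+\log^2n)$, not counting the calls it makes. Since $1+nb^{-l}\leq2b^{q(L-l)}$, one anchor costs
\[
O\bigl(L\,C^Lb^{qL}(b^q+\log^2n)\bigr)=n^q2^{O(\sqrt{\log n})}.
\]
There are $O(n\log n)$ anchors, and step~1 costs $O(n^p\log^3n)$.
\end{proof}

Together with Example~\ref{ex} this yields the following.

\begin{corollary}\label{cor}
If $J^*>0$, Problem~\ref{prob} has at most $n^p2^{O(\sqrt{\log n})}$ solutions. The exponent $p$ cannot be lowered, either in this bound or in the running time of an algorithm listing all solutions.
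\end{corollary}

\subsection{Integer data -- randomized version}

Suppose now that the entries of $X$ and $Y$ are integers of absolute value at most $2^B$, and that a uniform random number can be drawn at unit cost. Then the recursion can be replaced by random trials.

Like the heuristics in~\cite{RV}, a trial starts from a few random observations. It guesses their distances from the two borders of the strip. This leaves one unknown, the position of the second border, which is found by iterating $c$. Put $K=64q^2$ and $E=\lceil C(B+\log n)\rceil$ with a sufficiently large $C$.

\begin{program}\label{prog:rand}
One trial for a given anchor.
\begin{enumerate}
\item Independently for $j=1,\ldots,q$, draw a \emph{label} $(i_j,\theta_j)$ uniformly from $\hat n\times\{0,1\}$ and an independent \emph{offset} $u_j$. With probability $1/2$ the offset is zero. Otherwise draw an integer $k$ uniformly from $[-E,E]$, and then draw $u_j$ uniformly from $[-2^k,2^k]$.
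\item Consider the linear system in $\gamma$ with a parameter $t$
\[
d_{i_j}(\gamma)=u_j+\theta_jt,\qquad j=1,\ldots,q.
\]
If its matrix is singular, stop. Otherwise denote its solution by $\gamma(t)$.
\item Put $t_0=0$ and $t_{l+1}=c(\gamma(t_l))$. Test $\gamma(t_\Lambda)$, where $\Lambda=\lceil\log(Kh)\rceil$.
\end{enumerate}
\end{program}

The analysis uses an $\ell^1$ analogue of Dikin's local norm~\cite{Dik}. It also weights bases by their determinants, as in volume sampling~\cite{DRVW}.

\begin{assertion}\label{as:trial}
If the anchor fits $(S,\beta^*)$, then with probability $\Omega((nE)^{-q})$ the trial tests a slope $\gamma$ with $S(\gamma)=S$.
\end{assertion}

\begin{proof}
Write $d_i(\gamma^*+v)=d_i^*+g_i(v)$, where $g_i$ is linear. The \emph{true offset} of a label $(i,\theta)$ with $i\in N_a$ is $o=d_i^*-\theta c^*$.

By Cramer's rule for the normal equations, the residuals $r_i$ at $\beta^*$ are fractions with a common denominator. The numerators and the denominator are integers of size $2^{O(B+\log n)}$. We have $d_i^*=(r_a-r_i)/s$ with $4\leq s/r_a\leq8$, and $\mu\leq|d_i^*-c^*|\leq|d_i^*|+1$. So, if $C$ is large, every nonzero true offset satisfies
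\begin{equation}\label{eq:range}
2^{-E}\leq|o|\leq2^{E-1}.
\end{equation}

Let $V$ be the space of all $v$ such that $g_i(v)=0$ whenever $d_i^*=0$, and let $m=\dim V$. Fix $q-m$ indices with $d_i^*=0$ and independent forms $g_i$. With probability $(4n)^{m-q}$ the first $q-m$ draws are these indices, with $\theta_j=0$ and $u_j=0$. We condition on this event. The first $q-m$ equations then say that $\gamma\in\gamma^*+V$. If $m=0$ we are done, so let $m\geq1$ and fix coordinates in $V$.

\emph{Step 1: a local norm.} For $i\in N_a$ consider the following forms on $V$:
\[
\varphi_i=\frac{g_i}{|d_i^*|}\quad(\text{if }d_i^*\neq0),\qquad
\psi_i=\frac{g_i}{|d_i^*-c^*|}.
\]
The forms $\psi_i$ span the dual of $V$, because $X$ has rank $p$. Choose a set $P$ of $m$ indices maximizing $|\det(\psi_i)_{i\in P}|$. By Cramer's rule, $|\psi_i(v)|\leq\sum_{l\in P}|\psi_l(v)|$ for every $i\in N_a$.

Let $\Phi$ be the list of all forms $\varphi_i$, with labels $(i,0)$, and of the forms $\psi_i/K$ for $i\in P$, with labels $(i,1)$. Put $\|v\|=\sum_{f\in\Phi}|f(v)|$. This is a norm on $V$. We claim that
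\begin{equation}\label{eq:global}
|c(\gamma^*+v)-c^*|\leq\frac2h\|v\|\qquad\text{for all }v\in V.
\end{equation}
If $d_i^*=0$, then $e_i$ is constant on $\gamma^*+V$. By \eqref{eq:lip}, it suffices to show that each other $e_i$ changes by at most $|\varphi_i(v)|$. This is clear if $|\varphi_i(v)|\geq1$. Otherwise $d_i$ keeps its sign, and there are three cases.
\begin{itemize}
\item If $d_i^*<0$, then $e_i$ does not change.
\item If $0<d_i^*\leq1$, it changes by at most $|g_i(v)|\leq|\varphi_i(v)|$.
\item If $d_i^*>1$, the new depth is at least $d_i^*(1-|\varphi_i(v)|)\geq1-|\varphi_i(v)|$. So $e_i$ falls from $1$ by at most $|\varphi_i(v)|$.
\end{itemize}
This proves \eqref{eq:global}. Moreover,
\begin{equation}\label{eq:ball}
\|v\|\leq\frac1{2K}\quad\Longrightarrow\quad S(\gamma^*+v)=S.
\end{equation}
Indeed, for such $v$ all depths keep their signs. As $|\psi_i(v)|\leq K\|v\|\leq1/2$, each $d_i-c^*$ also keeps its sign and has absolute value at least $\mu/2$. By \eqref{eq:global}, the border moves by at most $1/(Kh)<\mu/2$.

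\emph{Step 2: good bases.} For an $m$-element subset $I$ of $\Phi$, let $D_I$ be the absolute value of its determinant, and let $D=\sum_ID_I$. Call $I$ a \emph{basis} if $D_I>0$. For a basis $I$, let $v_I\in V$ be the vector with $g_i(v_I)=\theta$ for every label $(i,\theta)$ in $I$. Call $I$ \emph{good} if $\|v_I\|\leq h/4$. We show that
\begin{equation}\label{eq:good}
\sum_{I\text{ good}}D_I\geq D/2.
\end{equation}
Let $(v_{I,f})_{f\in I}$ be the basis of $V$ dual to $I$. By Cramer's rule,
\[
D_I\|v_{I,f}\|=\sum_{f'\in\Phi\setminus(I\setminus\{f\})}D_{(I\setminus\{f\})\cup\{f'\}}.
\]
Fix $f$ and sum over the bases containing it. Each $m$-element set appears on the right at most $m$ times, since this set and its member $f'$ determine $I$. So the sum is at most $mD$.

Only $m$ forms $f\in\Phi$ have a label with $\theta=1$. The vector $v_I$ is a combination of the vectors $v_{I,f}$ belonging to these forms, with coefficients $1/(K|d_i^*-c^*|)\leq8h/K$. Therefore
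\[
\sum_{I\text{ basis}}D_I\|v_I\|\leq\frac{8h}{K}m^2D\leq\frac h8D,
\]
and \eqref{eq:good} follows from Markov's inequality.

\emph{Step 3: the iteration.} For a good basis $I$, let $F_I$ be the following event. The last $m$ draws have the labels of $I$ in a fixed order, and their offsets are $u_j=o_j+g_{i_j}(v_0)$ for some $v_0\in V$ with $\|v_0\|\leq1/(8K)$. Here $o_j$ is the true offset of the $j$-th label.

If $F_I$ occurs, the system is regular and $\gamma(t)=\gamma^*+v_0+(t-c^*)v_I$. By \eqref{eq:global},
\[
|t_{l+1}-c^*|\leq\frac2h\|v_0\|+\frac12|t_l-c^*|.
\]
As $|t_0-c^*|\leq1$, we get $|t_l-c^*|\leq4\|v_0\|/h+2^{-l}$. Consequently
\[
\|\gamma(t_\Lambda)-\gamma^*\|\leq2\|v_0\|+\frac h4\,2^{-\Lambda}\leq\frac1{2K},
\]
and the trial succeeds by \eqref{eq:ball}.

\emph{Step 4: the probability.} By \eqref{eq:range}, there is an integer $k\in[-E,E]$ with $2|o_j|\leq2^k<4|o_j|$. So the continuous part of the law of $u_j/|o_j|$ has density at least $1/(16(2E+1))$ on $[-2,2]$. The offsets allowed in $F_I$ satisfy $|u_j-o_j|\leq|o_j|/8$, so they fall in this range. The affine map $v_0\mapsto(u_j/|o_j|)_j$ has a determinant of absolute value at least $D_I$. If $U$ is the unit ball of our norm, it follows that
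\[
\Pr(F_I)\geq\bigl(32n(2E+1)\bigr)^{-m}(8K)^{-m}D_I\vol(U).
\]
The polar body of $U$ is the zonotope $U^\circ=\sum_{f\in\Phi}[-f,f]$, whose volume is $2^mD$~\cite{She}. Mahler's inequality~\cite{Mah} states that $\vol(U)\vol(U^\circ)\geq4^m/(m!)^2$ for every origin-symmetric convex body in $\R^m$. Hence $D\vol(U)\geq2^m/(m!)^2$.

The events $F_I$ are disjoint. By \eqref{eq:good}, their union has probability $\Omega((nE)^{-m})$. Multiplying by $(4n)^{m-q}$ completes the proof.
\end{proof}

The \emph{randomized GSA} is Program~\ref{prog:det} with each call in step~2 replaced by $\lceil C(nE)^q\log n\rceil$ independent trials, where $C$ is sufficiently large.

\begin{theorem}\label{thm:rand}
Let the data of Problem~\ref{prob} be integers of absolute value at most $2^B$. The randomized GSA runs in time
\[
O\bigl(n^p(B+\log n)^{p-1}\log^5n\bigr).
\]
With probability at least $1-1/n$ it returns an LTS estimate, and all LTS estimates if $J^*>0$.
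\end{theorem}

\begin{proof}
There are $O(n\log n)$ anchors, and by Lemma~\ref{lem:query} one trial costs $O(\log^3n)$. This gives the running time. The case $J^*=0$ is settled in step~1. Otherwise, by Assertions~\ref{as:scale} and~\ref{as:trial}, a given LTS estimate is missed with probability at most $n^{-C'}$, where $C'$ can be made arbitrarily large by the choice of $C$. By Corollary~\ref{cor} there are $O(n^{p+1})$ LTS estimates, so a union bound finishes the proof.
\end{proof}

\section*{Conclusion}

For regression with an intercept and $p\geq3$, GSA lowers the worst-case exponent of exact LTS from $p+1$ to $p$, and it needs no general position of the data. For integers with $O(\log n)$ bits, the randomized version takes time $O(n^p\log^{p+4}n)$.

The results have three limits. First, the argument needs the intercept, so it does not improve BSA for regression through the origin. Second, the exponent is shown to be optimal for listing all LTS estimates, and we prove no lower bound for finding just one. Third, the structure of Lemma~\ref{lem:query} takes memory of order $n^p$ and the constants grow quickly with $p$. The algorithms have not been implemented, and we make no claim about their speed in practice.

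\end{document}
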